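# Four Regret Rates for Collaborating with an Unknown Human

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An AI agent that works with a new human partner must learn the partner's behavior while the task is under way. This is the central problem of ad-hoc teamwork [22][2]. The agent often knows the task well, but it sees only part of what the human does, and it may never be told how well the team performed.

Li [17] models this situation as a known episodic Markov game in which the human follows a fixed, unknown policy from a hypothesis set $\mathcal H$. That paper proposes that the cost of learning should depend on the *types* of partners in $\mathcal H$ rather than on its cardinality. It analyzes the Maximize to Explore (MEX) algorithm [19] with a likelihood built from state transitions. A more basic question remains: for a given game and hypothesis set, what is the best possible regret, and which feature of the types determines it?

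We answer this question for finite games with arbitrary finite signals, whether or not rewards and human actions are observed. The deciding feature is how visible the *boundaries between types* are. These boundaries appear as kinks of the optimal value, viewed as a function of the human's policy (Section 4). Suppose that $\mathcal H$ contains all Markov policies or, more generally, is a product of convex sets. Then the minimax regret over $K$ episodes is as follows.

| Kinks of the optimal value | Minimax regret |
|---|---|
| There are none | $0$ |
| There are some, and each is visible to an optimal action | $\Theta(\sqrt K)$ |
| Each is visible, but some only to suboptimal actions | $\Theta(K^{2/3})$ |
| Some kink is invisible to every action | $\Theta(K)$ |

This is our main theorem (Section 5). It extends the classification of stochastic partial monitoring games [4] from one step to every horizon, with transitions controlled by the unknown partner. There are no logarithmic gaps. The constants in the upper bounds are polynomial in the size of the game and a one-step condition number.

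The algorithm is simple. It best responds to a *central* plausible partner, with a count bonus added to the reward. For polyhedral hypothesis sets, an episode costs one backward induction and polynomially many linear programs. MEX, by contrast, can have linear regret in the $\sqrt K$ class.

Other rates occur without the product structure. In Section 6 we determine the minimax regret of *every* hypothesis set, up to polynomial and logarithmic factors. We also show that, up to those factors, every hypothesis set is as hard as one of its subsets with at most $|S||A|T$ members.

## 2 Related Work

**Ad-hoc teamwork:** Reasoning over hypothesized types is studied in [2], and [21] organizes partners by their best responses. We take the model and the question from [17], but use none of its theorems.

**Partial monitoring:** The $K^{2/3}$ rate goes back to [6]. The four-way classification of finite one-step games is due to Bartók, Foster, Pál, Rakhlin and Szepesvári [4] and the work they consolidate. It was completed and sharpened in [14][15]. Kirschner, Lattimore and Krause [11] extend it, up to logarithms, to linear games with convex parameter sets, and also treat contexts. With infinitely many outcomes, a continuum of rates occurs [13].

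These are the closest results to ours. Our observability conditions and two-point lower bounds follow their ideas. Their upper bounds rely on values being linear in the unknown parameter. Here values are polynomials, boundaries between types are curved, and the probability of reaching an informative state is unknown. Treating a whole episode as one round can give the wrong class (Example 6). We know of no published classification for the multi-step problem.

**Markov games and hidden rewards:** Monitored MDPs [20] model rewards that are only sometimes shown. The papers [24][18][1] consider opponents who may change their policies. Competing with the best response is then hard in general, and the minimax value is often used as the benchmark. Our partner is fixed, and our benchmark is the best response.

**Complexity measures:** The generalized eluder coefficient [25] gives upper bounds. The decision-estimation coefficient gives upper and lower bounds [10][7]. For hidden rewards, the sample complexity bounds of [9] have gaps that are unavoidable in general. Our measure in Section 6 belongs to this family, and uses the finite state-action space to obtain matching regret bounds.

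**Count bonuses:** Planning with a count bonus is classical [23][12]. Confidence widths that depend on the ratio of the number of rounds to the count were used to remove logarithms in [3]. Our bonus need not make values optimistic. The analysis instead uses a central estimate and Lemma 7.

## 3 Prerequisite

Throughout, $c$ is a universal constant that may change between occurrences.

### 3.1 Episodic Finite Horizon Markov Game

The state set $S$, the AI's action set $A$, the human's action set $B$ and the signal set $\mathcal O$ are finite. An episode has times $t=0,\dots,T-1$ and a fixed initial state. A *stage* is a pair $x=(t,s)$. We write $z=(x,a)$ for a stage-action pair, and $L=|S||A|T$ for the number of such pairs. When $x$ and $z$ appear together, $x$ is the stage of $z$.

A human policy $\pi$ assigns a distribution $\pi_x$ on $B$ to each stage. At stage $x$, the AI chooses $a$ while the human independently draws $b\sim\pi_x$. The team earns $r_z(b)\in[0,1/T]$. The AI receives a signal $o\sim P_z(\cdot\mid b)$ that includes the next state, and it observes nothing else. We view $P_z$ as a matrix, so the signal has law $P_z\pi_x$.

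The signal may also contain the reward or the human's action. A discount factor can be absorbed into $r$. In examples we omit the normalization of rewards by $1/T$.

The AI knows $P$, $r$ and a set $\mathcal H$ that contains the true policy $\pi^*$. Let $\mathcal U$ be the finite set of deterministic Markov policies of the AI, and let $q_z^{\mu,\pi}$ be the probability that an episode visits $z$. Define

$$V(\mu,\pi)=\sum_z q_z^{\mu,\pi}\langle r_z,\pi_x\rangle,\qquad V^*(\pi)=\max_{\mu\in\mathcal U}V(\mu,\pi).$$

A stage is visited at most once per episode, so $V$ is affine in each single $\pi_x$.

Let $g_\pi(x,a)\in[0,1]$ be the optimal value from $x$ minus the optimal action value of $a$, both against $\pi$. Telescoping the Bellman equations gives

$$\mathrm{Gap}(\mu,\pi)\triangleq V^*(\pi)-V(\mu,\pi)=\sum_z q_z^{\mu,\pi}g_\pi(z).\tag{1}$$

Both facts also hold for history-dependent strategies of the AI.

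If $N_z$ counts the visits to $z$ in $K$ episodes, the expected regret of an algorithm is $\mathrm{Reg}(K,\pi^*)=\sum_z\mathbb E[N_z]g_{\pi^*}(z)$. The minimax regret is

$$R(K,\mathcal H)=\inf_{\text{algorithms}}\ \sup_{\pi^*\in\mathcal H}\mathrm{Reg}(K,\pi^*).$$

For the analysis, we draw in advance an independent i.i.d. sequence of signals for each $z$. The $n$-th visit to $z$ reads the $n$-th entry of its sequence.

**Definition 1. (Rectangular set)** *A hypothesis set is rectangular if $\mathcal H=\prod_x\mathcal H_x$, where each $\mathcal H_x$ is a nonempty compact convex set of distributions on $B$. We write $\mathcal H^\circ$ for its relative interior and $E_x=\mathrm{span}(\mathcal H_x-\mathcal H_x)$.*

Examples are the set of all Markov policies, a stagewise neighborhood of a nominal policy, and the stagewise mixtures of a library of partners.

For a rectangular set, let $\kappa\ge1$ be the smallest number such that

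$$\min\{\|d-v\|_1: v\in E_x,\ P_{x,a}v=0\ \text{for all }a\in J\}\le\kappa\max_{a\in J}\|P_{x,a}d\|_\infty\tag{2}$$

for all $x$, all $d\in E_x$ and all nonempty $J\subseteq A$. It is finite because norms on a finite-dimensional quotient space are equivalent. It measures how noisy the one-step signals are. If every action either reveals $b$ or reveals nothing about it, then $\kappa\le|\mathcal O|$.

### 3.2 Centered Best Response Algorithm

**Definition 2. (Center)** *For $\sigma\geq1$, a point $p$ is a $\sigma$-center of a compact convex set $C$ if $p+(C-C)/\sigma\subseteq C$.*

A center lies in the relative interior of $C$. There are two convenient choices.

- If $\dim C=d$, its centroid $p$ satisfies $p-C\subseteq d(C-p)$ by the Minkowski–Radon inequality [5]. It is therefore a $(d+1)$-center. For sets of distributions on $B$, we may take $\sigma=|B|$.
- Suppose $C$ is cut out of an affine space by $\sigma$ affine inequalities $l_j\ge0$. Maximize each $l_j$ over $C$ and average the $\sigma$ maximizers. The average $p$ satisfies $l_j(p)\ge\max_C l_j/\sigma$ for every $j$, so it is a $\sigma$-center.

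The algorithm $\mathrm{CBR}(M,\eta)$ runs for $M$ episodes on a rectangular set. For $0\le n<M$, let

$$y(n)=\Big(\frac M{n+1}\Big)^{3/10},\qquad \rho(n)=\frac{y(n)^2}{\sqrt M},\qquad \beta(n)=\min\Big\{1,\frac{y(n)^3}{\sqrt M}\Big\}.$$

Let $N_z^k$ be the number of visits to $z$ before episode $k$. Let $\hat P_{z,n}$ be the empirical law of the first $n$ signals at $z$, taken to be uniform if $n=0$. Episode $k$ has two steps.

1. **Center.** For each stage $x$, define
$$f_x(p)=\max_{a}\frac{\|P_{x,a}p-\hat P_{(x,a),N_{x,a}^k}\|_\infty}{\rho(N_{x,a}^k)},\qquad C_x=\Big\{p\in\mathcal H_x:f_x(p)\le\min_{\mathcal H_x}f_x+1\Big\}.$$
Let $\pi^k_x$ be a $\sigma$-center of $C_x$.

2. **Respond.** Play
$$\mu^k\in\operatorname*{argmax}_{\mu\in\mathcal U}\Big\{V(\mu,\pi^k)+\eta\sum_z q_z^{\mu,\pi^k}\beta(N_z^k)\Big\}.$$

The second step is one backward induction. If each $\mathcal H_x$ is given by at most $m$ linear inequalities, the first step takes $\sigma+1$ linear programs per stage, with $\sigma=m+2|A||\mathcal O|$. The algorithm does not use $\kappa$.

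## 4 Classifying Games by the Boundaries Between Types

In this section $\mathcal H$ is rectangular.

### 4.1 Best Responses and Kinks

Let $\mathrm{BR}(\pi)\subseteq\mathcal U$ be the set of best responses to $\pi$, and let $\psi(\pi)$ be any one of them. Call $a$ *optimal at $x$ against $\pi$* if $g_\pi(x,a)=0$. By (1), a policy is a best response exactly when it plays optimal actions at all stages that it reaches.

For $v\in E_x$, write $\pi+\epsilon v$ for the policy obtained by replacing $\pi_x$ with $\pi_x+\epsilon v$. The function $\epsilon\mapsto V^*(\pi+\epsilon v)$ is a maximum of finitely many affine functions.

**Definition 3. (Kink)** *A kink is a triple $(\pi,x,v)$, with $\pi\in\mathcal H^\circ$ and $v\in E_x$, such that $\epsilon\mapsto V^*(\pi+\epsilon v)$ is not differentiable at $0$.*

At a kink, a small change in the human's behavior at one stage forces the AI to change its response.

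### 4.2 Observability

An action $a$ *sees* $v$ at $x$ if $P_{x,a}v\ne0$.

**Definition 4. (Observability)** *The game is globally observable if, for every kink $(\pi,x,v)$, some action sees $v$ at $x$. It is locally observable if, for every kink, some action that is optimal at $x$ against $\pi$ sees $v$.*

A game whose signals contain the reward is locally observable. Indeed, $P_zv=0$ then implies $\langle r_z,v\rangle=0$, so every best response has slope zero along a direction that no optimal action sees.

**Example 5.** Let $T=1$. The human draws a bit with unknown mean $p$. The AI may guess the bit, earning $1$ if it is right, or ask, earning $0$. Then $V^*=\max\{p,1-p\}$ has a kink at $p=1/2$.

If guessing reveals the bit, the game is locally observable. If only asking reveals it, the game is globally but not locally observable. If nothing reveals it, the game is neither. The three games have the same function $V$, so they have the same types in the sense of [17].

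**Example 6.** At time $0$ the AI either leaves and earns $1/2$, or enters a room. On entering, it sees a bit chosen by the human, which the state does not record. In the room the human picks $b\in\{0,+,-\}$. The AI may help, which earns and reveals $\mathbf 1\{b=0\}$. It may instead guess a sign, which earns $1/4$ if correct and reveals nothing.

Against all Markov policies, $V^*=\max\{1/2,\Pr(b=0)\}$. At every kink, helping is optimal and sees the direction, so the game is locally observable. The room alone is not even globally observable. Thus observability cannot be checked one stage at a time.

Now treat the episode as one round of partial monitoring, so that the human may mix over whole policies. Let the human play $(0,0)$ with probability $0.9$, and otherwise play $1$ followed by a fixed unknown sign. The best response enters, and guesses that sign after seeing $1$. The sign is never observed, so this one-round game has linear regret.

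## 5 Regret Analysis for Rectangular Hypothesis Set

### 5.1 Comparing Gaps Along a Segment

The AI may be unable to estimate the value of any policy. The next lemma shows that observability still lets it control gaps.

Let $\hat\pi\in\mathcal H^\circ$, $\pi^*\in\mathcal H$, $\delta=\pi^*-\hat\pi$ and $\pi(\lambda)=\hat\pi+\lambda\delta$. Suppose that $\pi(-\theta)\in\mathcal H$ for some $\theta\in(0,1]$. Define the signal errors

$$e_z=\min\{1,\kappa\|P_z\delta_x\|_\infty\},\qquad w(\mu)=\sum_z q_z^{\mu,\hat\pi}e_z,$$

and the set $\mathcal U_{\rm seg}=\bigcup_{-\theta<\lambda<1}\mathrm{BR}(\pi(\lambda))$.

**Lemma 7.** *Suppose that the game is locally observable and $\mathcal U'=\mathcal U_{\rm seg}$, or that it is globally observable and $\mathcal U'=\mathcal U$. Let $W_0=\max_{\mu\in\mathcal U'}w(\mu)$. Then*

$$\mathrm{Gap}(\mu,\pi^*)\le(1+1/\theta)\,\mathrm{Gap}(\mu,\hat\pi)+52LTW_0+2w(\mu)\qquad\text{for all }\mu\in\mathcal U,\tag{3}$$

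$$\mathrm{Gap}(\mu,\hat\pi)\le56LTW_0\qquad\text{for all }\mu\in\mathcal U_{\rm seg}.\tag{4}$$

**Proof.** See Appendix 7.2. □

The bounds do not depend on how many times the best response changes along the segment. Inequality (4) says that the policies needed to check the estimate are cheap *under the estimate itself*. A count bonus will therefore make them attractive.

### 5.2 Main Theorem: Rectangular Hypothesis Set

**Theorem 8.** *For every finite game and every rectangular hypothesis set $\mathcal H$,*

$$R(K,\mathcal H)=\begin{cases}0&\text{if there is no kink,}\\ \Theta(\sqrt K)&\text{if there is a kink and the game is locally observable,}\\ \Theta(K^{2/3})&\text{if the game is globally but not locally observable,}\\ \Theta(K)&\text{if the game is not globally observable.}\end{cases}$$

*Moreover, with $C=c\,\sigma\kappa^3L^3T^3|\mathcal O|$, the following hold for all $K\geq1$ and all $\pi^*\in\mathcal H$.*

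*(a) In a locally observable game, $\mathrm{CBR}(K,112LT)$ has regret at most $C\sqrt K$.*

*(b) In a globally observable game, let $M=\lceil K^{2/3}\rceil$. Run $\mathrm{CBR}(M,\sqrt M)$, draw $k$ uniformly from $\{1,\dots,M\}$, and play $\psi(\pi^k)$ from then on. The regret is at most $CK^{2/3}$.*

**Proof.** See Appendix 7.3. □

The constants in $\Theta(\cdot)$ depend on the game, and we have not optimized $C$. Choosing between (a) and (b) requires knowing the class of the game. We do not give an efficient test for the class.

**Remark 9.** MEX does not attain these rates. Let $T=1$ and $b\in\{0,1\}$. Overtaking earns $\mathbf 1\{b=0\}$ and reveals nothing. Waiting earns $1/2$, and the next state reveals $b$. This game is locally observable.

MEX selects the hypothesis $b\equiv0$, which has the largest optimal value, and overtakes. The transition likelihood never changes, so it does this forever. Its regret against $b\equiv1$ is $K/2$. Hence, when the likelihood omits the reward, being tabular does not imply the low generalized eluder coefficient used in [17].

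**Example 10.** Convexity without the product structure is not enough for Theorem 8. Fix $j\ge2$ and $T=j+1$. The human's action is a pair of bits with an arbitrary law that is *the same at every stage*. Let the two bits have means $p$ and $1/2+d$.

At time $0$ the AI guesses $0$, guesses $1$, or asks. The state records this choice and all first bits, and the AI's later actions have no effect. If the first bit at time $0$ is $0$, a guess earns $1/2$. Otherwise it earns $1$ if it matches the second bit at time $1$, and $0$ if not. Asking earns $0$, and reveals the second bit at time $j$ if the first bits at times $0,\dots,j-1$ were all $1$. Nothing else is revealed.

The wrong guess costs $2p|d|$. After $M$ asks, a majority vote errs with probability at most
$$\big(1-p^j+p^je^{-2d^2}\big)^M\le e^{-Mp^jd^2}\le e^{-M(p|d|)^j}.$$
Committing to the vote gives regret $O(M+KM^{-1/j})$.

For a lower bound, take independent bits with $p=K^{-1/(j+1)}$ and $d=\pm1/4$. Each ask costs at least $1/2$ and yields relative entropy $O(p^j)$. Lemma 16 gives regret $\Omega(\min\{p^{-j},Kp\})$. The minimax regret is therefore $\Theta(K^{j/(j+1)})$.

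## 6 Regret Analysis for Arbitrary Hypothesis Set

We now allow any nonempty set $\mathcal H$ of Markov policies, finite or infinite.

### 6.1 Regret per Unit of Progress

Let $D(P,Q)=\frac12\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$ and $D_z(\pi,\pi')=D(P_z\pi_x,P_z\pi'_x)$. For a vector of counts $n\in[1,\infty)^L$, the largest gap at $z$ that those counts cannot rule out is

$$G_z(\pi,n)=\sup\{g_{\pi'}(z):\pi'\in\mathcal H,\ D_{z'}(\pi,\pi')\le1/n_{z'}\ \text{for all }z'\}.$$

**Definition 11. (Progress ratio)**

$$\Gamma(K,\mathcal H)=\sup_{\pi\in\mathcal H,\ n}\ \min_{\mu\in\mathcal U}\ \frac{\sum_z q_z^{\mu,\pi}G_z(\pi,n)}{1/K+\sum_z q_z^{\mu,\pi}/n_z}.$$

The denominator measures the progress made in one episode. It adds the fraction of the time used to the relative growth of the counts.

### 6.2 Main Theorem: Arbitrary Hypothesis Set

**Theorem 12.** *Let $K\ge2$ and $\Gamma=\Gamma(K,\mathcal H)$. There is a subset $\mathcal H_{\rm fin}\subseteq\mathcal H$ with $|\mathcal H_{\rm fin}|\le L$ such that*

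$$\frac{\Gamma}{1024L^4}-1\ \le\ R(K,\mathcal H_{\rm fin})\ \le\ R(K,\mathcal H)\ \le\ c\,LT^4|\mathcal O|\log^2(LK)\,(\Gamma+1).$$

**Proof.** *Upper bound.* Let $\ell=|\mathcal O|\log(K+1)+\log(LK^2)$. The method of types [8] gives
$$\Pr\big(n\,\mathrm{KL}(\hat P_{z,n}\|P_z\pi_x^*)>\ell\big)\le(n+1)^{|\mathcal O|}e^{-\ell}.$$
Since $D\le\mathrm{KL}$, with probability at least $1-1/K$ we have $nD(\hat P_{z,n},P_z\pi_x^*)\le\ell$ for all $z$ and all $n\le K$. The complementary event contributes at most $1$ to the regret.

In episode $k$, choose any $\pi^k\in\mathcal H$ with $N_z^kD(\hat P_{z,N_z^k},P_z\pi_x^k)\le\ell$ for all $z$, or any member of $\mathcal H$ if none qualifies. Set $n_z=\max\{1,N_z^k/(4\ell)\}$. Play a policy $\mu^k$ that minimizes the ratio in Definition 11 at $(\pi^k,n)$.

On the good event, the triangle inequality for $\sqrt D$ gives $D_z(\pi^k,\pi^*)\le1/n_z$. Hence $g_{\pi^*}(z)\le G_z(\pi^k,n)$. Let $U_k=\sum_zq_z^{\mu^k,\pi^k}/n_z$ and $U_k^*=\sum_zq_z^{\mu^k,\pi^*}/n_z$. Two applications of Lemma 14(b) give

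$$\mathrm{Gap}(\mu^k,\pi^*)\le3\Gamma(1/K+U_k)+12T^2U_k,\qquad U_k\le15T^2U_k^*.$$

Successive visits to $z$ occur at counts $0,1,2,\dots$. Therefore $\mathbb E\sum_kU_k^*\le L(1+4\ell(1+\log K))$, and summing over $k$ gives the bound.

*Lower bound.* Let $\alpha=1/(32L^2)$ and $m=\alpha\Gamma/2-T$. If $m\le0$, the claim is trivial. Otherwise choose $(\pi,n)$ whose minimal ratio is at least $\Gamma/2$, and write $G_z=G_z(\pi,n)$. For each $z$, choose $\pi^z$ from the set defining $G_z$ with $g_{\pi^z}(z)\ge G_z/2$. Let $\mathcal H_{\rm fin}=\{\pi^z\}_z$.

Run any algorithm against $\pi$. Let $z_t^k$ be the pair visited at time $t$ of episode $k$, and define

$$X_k=\sum_tG_{z_t^k}\le T,\qquad Y_k=\frac1K+\sum_t\frac1{n_{z_t^k}}.$$

An expected additive cost is minimized by a policy in $\mathcal U$. So $X_k-\Gamma Y_k/2$ has nonnegative expectation given the past. Let $\tau$ be the first $k$ with $X_1+\dots+X_k\ge m$, or $K$ if there is none. Optional stopping gives

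$$\frac\Gamma2\,\mathbb E\sum_{k\le\tau}Y_k\le\mathbb E\sum_{k\le\tau}X_k\le m+T=\frac{\alpha\Gamma}2.$$

Thus the event $\mathcal E=\{\sum_{k\le\tau}Y_k\le2\alpha\}$ has probability at least $1/2$. Let $N_z(\tau)$ count the visits through episode $\tau$. On $\mathcal E$ we have $\tau<K$, so $\sum_zN_z(\tau)G_z\ge m$. For some $z$, the event $\mathcal E_z=\mathcal E\cap\{N_z(\tau)G_z\ge m/L\}$ therefore has probability at least $1/(2L)$.

On $\mathcal E$ we also have $N_{z'}(\tau)\le2\alpha n_{z'}$ for every $z'$. So $\mathcal E_z$ is determined by the algorithm's random seed and the first $\lfloor2\alpha n_{z'}\rfloor$ signals of each sequence. Since $D$ is subadditive over products, the laws of these data under $\pi$ and $\pi^z$ satisfy $D\le2\alpha L$. Hence

$$\sqrt{\Pr\nolimits_{\pi^z}(\mathcal E_z)}\ge\sqrt{1/(2L)}-\sqrt{4\alpha L}=\sqrt{1/(8L)}.$$

The regret against $\pi^z$ is at least $\frac1{8L}\cdot\frac m{2L}\ge\Gamma/(1024L^4)-1$. □

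**Remark 13.** Theorem 12 gives a precise sense in which the cardinality of $\mathcal H$ is irrelevant, as [17] anticipated: at most $|S||A|T$ partners account for its difficulty. The subset depends on $K$ and serves as a certificate of hardness. The algorithm still uses all of $\mathcal H$. It needs no knowledge of $\Gamma$ or of the class of the game, but we do not claim that it is computationally efficient.

## 7 Appendix

### 7.1 Lemmas

**Lemma 14.** *Let $\mu\in\mathcal U$, and let $\pi,\pi'$ be human policies.*

*(a) If a function $F$ of the trajectory $(z_0,\dots,z_{T-1})$ takes values in an interval of length $l$, then*
$$|\mathbb E_{\mu,\pi'}F-\mathbb E_{\mu,\pi}F|\le\frac l2\sum_zq_z^{\mu,\pi}\|P_z(\pi'_x-\pi_x)\|_1.$$

*(b) If $0\le f_z\le1$ for all $z$, then*
$$\sum_zq_z^{\mu,\pi'}f_z\le3\sum_zq_z^{\mu,\pi}f_z+12T^2\sum_zq_z^{\mu,\pi}D_z(\pi,\pi').$$

**Proof.** For (a), couple the signals maximally until they first differ. The first difference occurs at $z$ with probability at most $q_z^{\mu,\pi}\|P_z(\pi'_x-\pi_x)\|_1/2$.

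For (b), let $h$ take values in $[0,1]$. The Euclidean triangle inequality gives $|\sqrt{\mathbb E_Qh}-\sqrt{\mathbb E_Ph}|\le\sqrt{2D(P,Q)}$. Hence $\mathbb E_Qh\le(1+1/T)\mathbb E_Ph+4TD(P,Q)$.

Let $F=\frac1T\sum_tf_{z_t}$. Let $F_t$ be its expectation when the trajectory through $z_t$ is continued against $\pi'$. The last inequality gives
$$\mathbb E_{\mu,\pi}F_t\le(1+1/T)\,\mathbb E_{\mu,\pi}F_{t+1}+4T\,\mathbb E_{\mu,\pi}D_{z_t}(\pi,\pi').$$
Iterate from $F_0=\mathbb E_{\mu,\pi'}F$ to $F_{T-1}=F$, use $(1+1/T)^T\le3$, and multiply by $T$. □

**Lemma 15.** *Let $\xi=\max_z\max_{0\le n<M}\|\hat P_{z,n}-P_z\pi_x^*\|_\infty/\rho(n)$. Then $\mathbb E\xi^4\le cL|\mathcal O|$.*

**Proof.** The terms with $n=0$ are at most $1$. Fix $z$ and a signal $o$, and let $S_n$ be the centered count of $o$ among the first $n$ signals. For $2^i\le n<2^{i+1}$ we have $n\rho(n)\ge\frac12\,2^{2i/5}M^{1/10}$. Doob's inequality gives $\mathbb E\max_{n<2^{i+1}}S_n^4\le c\,4^i$. Therefore
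$$\mathbb E\max_{1\le n<M}\Big(\frac{S_n}{n\rho(n)}\Big)^4\le c\sum_{i:\,2^i\le M}(2^i/M)^{2/5}\le c.$$
Sum over $z$ and $o$. □

**Lemma 16.** *Suppose that $\mathrm{Gap}(\nu,\pi^+)+\mathrm{Gap}(\nu,\pi^-)\ge g$ for every history-dependent strategy $\nu$ for one episode. Then every algorithm satisfies*
$$\mathrm{Reg}(K,\pi^+)+\mathrm{Reg}(K,\pi^-)\ge\frac{gK}4\exp\Big(-\sum_z\mathbb E_{\pi^+}[N_z]\,\mathrm{KL}(P_z\pi_x^+\|P_z\pi_x^-)\Big).$$

**Proof.** Let $\nu^k$ be the strategy used in episode $k$, and let $\mathcal E=\{\sum_k\mathrm{Gap}(\nu^k,\pi^+)\ge gK/2\}$. Outside $\mathcal E$, the corresponding sum for $\pi^-$ is at least $gK/2$. The Bretagnolle–Huber inequality [16] states that $P(\mathcal E)+Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Apply it to the two laws of the interaction, and compute their relative entropy by the chain rule. □

### 7.2 Proof of Lemma 7

**Proof.** Let $I=[-\theta,1]$. For $\lambda$ in the interior of $I$, we have $\pi(\lambda)\in\mathcal H^\circ$. Write $q^{\mu,\lambda}$ for $q^{\mu,\pi(\lambda)}$, and define

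$$\phi(\lambda)=V^*(\pi(\lambda)),\qquad w(\mu,\lambda)=\sum_zq_z^{\mu,\lambda}e_z,\qquad u(\mu,\lambda)=\sum_zq_z^{\mu,\lambda}\langle r_z,\delta_x\rangle.$$

We show that $\phi$ is nearly affine.

**Step 1: a fixed policy.** The matrix $P_z$ does not increase the $\ell_1$ norm, and $\|\delta_x\|_1\le2$. So (2) with $J=\{a\}$ gives $\|P_z\delta_x\|_1\le2e_z$. By Lemma 14(a), a trajectory function $F$ with range of length $l$ satisfies

$$|\mathbb E_{\mu,\pi(\lambda')}F-\mathbb E_{\mu,\pi(\lambda)}F|\le l\,|\lambda'-\lambda|\,w(\mu,\lambda).\tag{5}$$

Taking $F=\sum_te_{z_t}$ and comparing with $\lambda=0$ gives

$$w(\mu,\lambda)\le W\triangleq2TW_0\qquad\text{for all }\mu\in\mathcal U',\ \lambda\in I.$$

Taking $F=\sum_t\langle r_{z_t},\pi_{x_t}(\lambda')\rangle\in[0,1]$ gives, for every $\mu\in\mathcal U$,

$$\big|V(\mu,\pi(\lambda'))-V(\mu,\pi(\lambda))-(\lambda'-\lambda)u(\mu,\lambda)\big|\le|\lambda'-\lambda|\,w(\mu,\lambda).\tag{6}$$

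Each $V(\mu,\pi(\lambda))$ is a polynomial in $\lambda$. Hence $I$ splits into finitely many closed intervals, on each of which a single policy $\mu_\lambda\in\mathcal U_{\rm seg}$ is a best response. Inside these intervals, (6) gives

$$|\phi'(\lambda)-u(\mu_\lambda,\lambda)|\le W.\tag{7}$$

**Step 2: splitting the direction.** Fix a stage $x$. Let $\bar q_a=\max_{\mu\in\mathcal U',\,\lambda\in I}q_{x,a}^{\mu,\lambda}$, so that $\bar q_ae_{x,a}\le W$. Number the actions so that $\bar q_1\ge\dots\ge\bar q_{|A|}$, and set $\bar q_{|A|+1}=0$. For $0\le j\le|A|$, let

$$E^j=\{v\in E_x:P_{x,i}v=0\text{ for all }i\le j\}.$$

Let $d_j$ be a point of $E^j$ nearest to $\delta_x$ in the $\ell_1$ norm, and set $d_{|A|+1}=0$. Then $d_0=\delta_x$. For $1\le j\le|A|$, inequality (2) and the fact that $0\in E^j$ give $\|\delta_x-d_j\|_1\le2\max_{i\le j}e_{x,i}$.

Define $v_j=d_{j-1}-d_j$ for $1\le j\le|A|+1$. Since $\bar q_j\le\bar q_i$ for $i\le j$,

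$$\delta_x=\sum_jv_j,\qquad v_j\in E^{j-1},\qquad\|v_j\|_1\le4,\qquad\bar q_j\|v_j\|_1\le4W.\tag{8}$$

**Step 3: each component varies little.** Fix $j$, and consider

$$h(\lambda)=\sum_aq_{x,a}^{\mu_\lambda,\lambda}\langle r_{x,a},v_j\rangle.$$

The coordinates of $v_j$ sum to zero, so $|\langle r_{x,a},v_j\rangle|\le\|v_j\|_1/2\le2$. By (5), $|h'|\le4W$ inside each interval. The total variation of $h$, excluding its jumps, is therefore at most $8W$.

We claim that *at any jump, both one-sided values of $h$ lie in $[-2W,2W]$*. Consider an interior point $\lambda$ at which the selected best response changes from $\mu$ to $\mu'$. In the local case, call an action admissible if it is optimal at $x$ against $\pi(\lambda)$. In the global case, call every action admissible.

Suppose that every admissible action has index less than $j$. Then none of them sees $v_j$, so by observability $(\pi(\lambda),x,v_j)$ is not a kink. Each of $\mu$ and $\mu'$ either never reaches $x$ or plays an admissible action there. Perturbing $\pi(\lambda)$ along $v_j$ thus leaves their visit probabilities unchanged, and the slopes of their values are the two one-sided values of $h$. Both values touch $V^*$ from below at a point where $V^*$ is differentiable along $v_j$. The slopes are therefore equal, and there is no jump.

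So at a jump, some admissible action has index $i\ge j$. Modify $\mu$ to play $i$ at $x$, and to play optimal actions against $\pi(\lambda)$ at all later times. The new policy lies in $\mathcal U'$; in the local case this follows from (1). It visits $(x,i)$ with the probability that $\mu$ reaches $x$. That probability is therefore at most $\bar q_i\le\bar q_j$, and the same holds for $\mu'$. By (8), both one-sided values have absolute value at most $\bar q_j\|v_j\|_1/2\le2W$. This proves the claim.

Between any two points of $I$, the net change of $h$ from just before the first jump to just after the last is at most $4W$. Hence any two values of $h$ differ by at most $12W$, however many jumps there are.

**Step 4: conclusion.** The function $u(\mu_\lambda,\lambda)$ is a sum of $|S|T(|A|+1)\le2L$ such components. By (7), the values of $\phi'$ lie in an interval of length $24LW+2W\le26LW$. With $u^*$ its midpoint,

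$$|\phi'-u^*|\le13LW,\tag{9}$$

and the same holds for one-sided derivatives.

Fix $\mu\in\mathcal U$. Put $d=u^*-u(\mu,0)$ and $\varepsilon=13LW+w(\mu)$. By (6) and (9),

$$|\mathrm{Gap}(\mu,\pi(\lambda))-\mathrm{Gap}(\mu,\hat\pi)-\lambda d|\le|\lambda|\varepsilon.$$

The gap at $\lambda=-\theta$ is nonnegative, so $d\le\mathrm{Gap}(\mu,\hat\pi)/\theta+\varepsilon$. Substituting this at $\lambda=1$ proves (3).

Finally, let $\mu\in\mathrm{BR}(\pi(\lambda))$ for an interior $\lambda$. Its value touches $\phi$ from below at $\lambda$, so its derivative there lies between the one-sided derivatives of $\phi$. By (6) and (9), $|u(\mu,\lambda)-u^*|\le(13L+1)W$. Expanding from $\lambda$ to $0$ gives

$$\phi(0)\le\phi(\lambda)-\lambda u^*+13LW,\qquad V(\mu,\hat\pi)\ge\phi(\lambda)-\lambda u(\mu,\lambda)-W.$$

Hence $\mathrm{Gap}(\mu,\hat\pi)\le(26L+2)W\le56LTW_0$, which is (4). □

### 7.3 Proof of Theorem 8

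**Proof.** We first analyze $\mathrm{CBR}(M,\eta)$ for arbitrary $\eta>0$. Let $\xi$ be as in Lemma 15. Every inequality before (12) holds for each realization of the signals.

**The estimate is accurate and central.** Fix an episode $k$ and a stage $x$, and let $p_0$ minimize $f_x$ over $\mathcal H_x$. We have $f_x(\pi_x^*)\le\xi$, and so $f_x(\pi_x^k)\le\xi+1$. With $\delta=\pi^*-\pi^k$, this gives

$$\|P_z\delta_x\|_\infty\le(2\xi+1)\rho(N_z^k).$$

Since $f_x$ is convex and nonnegative, $p_0+(\pi_x^*-p_0)/(1+\xi)\in C_x$. Hence $\delta_x\in(2+\xi)(C_x-C_x)$, and Definition 2 gives

$$\pi^k-\theta\delta\in\mathcal H\qquad\text{for }\theta=\frac1{\sigma(2+\xi)}.$$

The set $C_x$ contains a neighborhood of $p_0$ in $\mathcal H_x$, so the two sets have the same affine hull. Thus $\pi^k\in\mathcal H^\circ$, and Lemma 7 applies with $\hat\pi=\pi^k$.

Apply the inequality $ty^2\le y^3+t^3$ with $t=\kappa(2\xi+1)$ and $y=y(N_z^k)$. It gives

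$$e_z\le\beta(N_z^k)+\zeta,\qquad\zeta\triangleq\frac{\kappa^3(2\xi+1)^3}{\sqrt M}.\tag{10}$$

**The choice of response.** Let $\bar\beta_k=\sum_zq_z^{\mu^k,\pi^k}\beta(N_z^k)$ and $\omega_k=\bar\beta_k+T\zeta$. By the choice of $\mu^k$, every $\mu\in\mathcal U$ satisfies

$$\mathrm{Gap}(\mu^k,\pi^k)+\eta\sum_zq_z^{\mu,\pi^k}\beta(N_z^k)\le\mathrm{Gap}(\mu,\pi^k)+\eta\bar\beta_k.$$

Together with (10), this yields

$$\mathrm{Gap}(\mu^k,\pi^k)\le\eta\,\omega_k,\qquad w(\mu^k)\le\omega_k,\qquad w(\mu)\le\omega_k+\frac{\mathrm{Gap}(\mu,\pi^k)}\eta.\tag{11}$$

**Summing the bonuses.** Let $\beta_k^*=\sum_zq_z^{\mu^k,\pi^*}\beta(N_z^k)$. By (5) and (10), $\bar\beta_k\le\beta_k^*+T(\beta_k^*+T\zeta)$. Hence $\omega_k\le2T\beta_k^*+2T^2\zeta$.

The bonuses actually collected during the whole run sum to at most $L\sum_{n<M}\beta(n)\le\Lambda\triangleq10L\sqrt M$. The quantity $\beta_k^*$ is the expected bonus collected in episode $k$, given the history $\mathcal F_{k-1}$ before it. Therefore

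$$\mathbb E\Big(\sum_k\beta_k^*\Big)^2\le2\,\mathbb E\sum_k\beta_k^*\,\mathbb E\Big[\sum_{j\ge k}\beta_j^*\,\Big|\,\mathcal F_{k-1}\Big]\le2\Lambda^2.\tag{12}$$

The Cauchy–Schwarz inequality and Lemma 15 now give

$$\mathbb E\Big[(1+\xi)\sum_{k\le M}\omega_k\Big]\le c\,\kappa^3L^2T^2|\mathcal O|\sqrt M.\tag{13}$$

**Part (a).** Take $M=K$, $\eta=112LT$ and $\mathcal U'=\mathcal U_{\rm seg}$. Combining (4) with the last inequality of (11) gives

$$W_0\le\omega_k+\frac{56LT}\eta W_0=\omega_k+\frac{W_0}2.$$

So $W_0\le2\omega_k$. By (3) and (11),

$$\mathrm{Gap}(\mu^k,\pi^*)\le c\,\sigma(1+\xi)LT\,\omega_k.$$

Sum over $k$ and apply (13).

**Part (b).** Take $\eta=\sqrt M$ and $\mathcal U'=\mathcal U$. Gaps are at most $1$, so (11) gives $W_0\le\omega_k+M^{-1/2}\le2\omega_k$. The policy $\psi(\pi^k)$ has zero gap against $\pi^k$, so (3) gives

$$\mathrm{Gap}(\psi(\pi^k),\pi^*)\le108LT\,\omega_k.$$

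By (13), the total regret is at most $M+c\,\kappa^3L^3T^3|\mathcal O|\,K/\sqrt M\le CK^{2/3}$.

**No kink.** In this case $V^*$ is piecewise affine and differentiable along every segment in $\mathcal H^\circ$ that changes a single stage. It is therefore affine in each $\pi_x$. Interpolating from an affine basis at each stage shows that $V^*$ is a polynomial on $\mathcal H^\circ$.

The product of polynomials $\prod_{\mu\in\mathcal U}(V^*-V(\mu,\cdot))$ vanishes on $\mathcal H^\circ$, which is open in its affine hull. So one factor vanishes identically. By continuity, the corresponding $\mu$ is a best response to every member of $\mathcal H$, and $R(K,\mathcal H)=0$.

**Lower bounds.** Fix a kink $(\pi,x,v)$, and choose $\epsilon_0>0$ with $\pi\pm\epsilon_0v\in\mathcal H$. For $0<\epsilon\le\epsilon_0/2$, let $\pi^\pm=\pi\pm\epsilon v$. Let $c_1>0$ be the jump of the derivative at the kink. By convexity,

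$$V^*(\pi^+)+V^*(\pi^-)\ge2V^*(\pi)+c_1\epsilon.$$

Every strategy $\nu$ satisfies $V(\nu,\pi^+)+V(\nu,\pi^-)=2V(\nu,\pi)\le2V^*(\pi)$. So Lemma 16 applies with $g=c_1\epsilon$.

Let $J$ be the set of actions that see $v$ at $x$. Only these actions contribute relative entropy. Coordinatewise, $|P_{x,a}v|\le P_{x,a}\pi_x/\epsilon_0$. Bounding relative entropy by the $\chi^2$ divergence shows that each visit contributes at most $8\epsilon^2/\epsilon_0^2$. With $N_J=\sum_{a\in J}N_{x,a}$,

$$\mathrm{Reg}(K,\pi^+)+\mathrm{Reg}(K,\pi^-)\ge\frac{c_1\epsilon K}4\exp\Big(-\frac{8\epsilon^2}{\epsilon_0^2}\,\mathbb E_{\pi^+}N_J\Big).\tag{14}$$

We use (14) in three ways, for all sufficiently large $K$.

- For any kink, $N_J\le K$. Taking $\epsilon=K^{-1/2}$ gives $R(K,\mathcal H)=\Omega(\sqrt K)$.
- If the game is not locally observable, choose a kink for which no action in $J$ is optimal. By continuity, there is $c_2>0$ such that $g_{\pi^+}(x,a)\ge c_2$ for all $a\in J$ and all small $\epsilon$. Then $\mathbb E_{\pi^+}N_J\le\mathrm{Reg}(K,\pi^+)/c_2$. Take $\epsilon=K^{-1/3}$. Either $\mathrm{Reg}(K,\pi^+)\ge K^{2/3}$, or the exponent in (14) is bounded. In both cases $R(K,\mathcal H)=\Omega(K^{2/3})$.
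- If the game is not globally observable, choose a kink with $J=\emptyset$ and take $\epsilon=\epsilon_0/2$. Then $R(K,\mathcal H)=\Omega(K)$.

Together with parts (a) and (b) and the trivial bound $R(K,\mathcal H)\le K$, this completes the classification. □
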